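# When Is Each Token Learned? A Short Proof of the Separation Between On-Policy Distillation Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

*On-policy distillation (OPD)* fits a student model to a teacher on outputs that the student samples. Strauss, Fowl, and Razin (2026) proved that its speed can depend exponentially on the objective. On a binary tree of depth $L$, sequence-level OPD needs $\exp(\Omega(L^2))$ gradient steps, while token-level OPD needs $O(L\ln L)$. We give a short, self-contained proof of this theorem, with the same hypotheses and no loss in the explicit constants. One tangent-line inequality handles all three token-level divergences. One induction on depth then shows that each position starts to converge on a fixed schedule, $O(\ln L)$ steps behind the previous position. This replaces the truncated potential, threshold counting, and two training phases of the original proof. We also shorten the proof of the same authors' separation between divergences, under a weaker assumption on the initialization.

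## 1 Introduction

*On-policy distillation (OPD)* is a post-training method in which a student language model generates text and a teacher model scores it (Agarwal et al., 2024; Gu et al., 2024). The two models can be compared on whole sequences or on individual next-token distributions. The usual measures are the forward KL (FKL), reverse KL (RKL), and Jensen–Shannon (JS) divergences.

Strauss et al. (2026) showed that both choices affect the number of gradient steps. Their main result, Theorem 1 of their paper, is an exponential separation between sequence-level and token-level OPD on a tree navigation task. Their Theorem 2 separates the divergences by how quickly they raise the probability of an unlikely token.

Most of the work in the first theorem goes into the token-level upper bound. The gradient at a node is multiplied by the probability of reaching it, and this probability starts out exponentially small in the depth. The original proof therefore follows all positions jointly, through a sum of truncated log-odds, until the success probability is $1/2$. A second argument takes it from there to $1-\epsilon$.

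We show that the positions can be treated one at a time. Once a position is reached with probability at least $1/2$, its excess error after $s$ more steps is $O(1/s)$. If consecutive positions start $K$ steps apart, the excess errors preceding a new position sum to $O(\frac1K+\frac1{2K}+\dots+\frac1{LK})$. For $K$ of order $\ln L$, the new position is then also reached with probability at least $1/2$, and the induction continues.

### 1.1 Main Contributions

**Granularity axis: a proof by induction on depth (Section 3).** We prove Theorem 1 of Strauss et al. (2026), including its explicit form in their Appendix C.3. The proof starts from the definitions and uses only calculus, the chain rule for KL divergence, and a union bound. It also gives an error bound for each individual position.

**Divergence axis: tracking one logit gap (Section 4).** We shorten the proof of their Theorem 2, including its explicit form in their Appendix C.7. Here we keep their main ideas and remove several intermediate steps. This weakens the assumption on the initialization and doubles the constant in the lower bound.

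## 2 Preliminaries

**Notation.** The prompt is fixed and omitted. Outputs have length $L$ over a vocabulary $\mathcal V$ of size $n\ge2$. The student $\pi_\theta$ is *tabular*: each prefix $\mathbf c\in\mathcal V^{<L}$ has its own trainable logit vector, whose softmax is $\pi_\theta(\cdot\mid\mathbf c)$. The probability $\pi_\theta(\mathbf c)$ of a prefix or output is the product of its next-token probabilities. All next-token probabilities of the teacher $\pi_{\mathrm T}$ are positive.

**OPD objectives.** The sequence-level and token-level objectives are

$$
\mathcal L_{\rm seq}=\sum_{\mathbf y\in\mathcal V^L}\pi_\theta(\mathbf y)\ln\frac{\pi_\theta(\mathbf y)}{\pi_{\mathrm T}(\mathbf y)},
\qquad
\mathcal L_{\rm tok}=\sum_{\mathbf c\in\mathcal V^{<L}}\pi_{{\rm sg}(\theta)}(\mathbf c)\,D\big(\pi_{\mathrm T}(\cdot\mid\mathbf c),\pi_\theta(\cdot\mid\mathbf c)\big),
$$

where ${\rm sg}$ means that the prefix weights are held constant under differentiation. For a teacher distribution $q$ and a student distribution $p$, with $H$ denoting entropy, $D(q,p)$ is one of

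$$
{\rm KL}(q\|p)\quad\text{(FKL)},\qquad {\rm KL}(p\|q)\quad\text{(RKL)},\qquad H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2\quad\text{(JS)}.
$$

**Optimization.** Training is exact gradient descent, $\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t))$. The first time at which a condition holds is taken to be $\infty$ if it never holds.

## 3 Granularity Axis: A Proof by Induction on Depth

This section states the separation (Section 3.1) and the two steps behind its token-level half (Sections 3.2 and 3.3). It then compares the argument with the original (Section 3.4).

### 3.1 The Binary Tree Separation

The following setting is due to Strauss et al. (2026).

**Task and teacher.** Let $\mathcal V=\{\mathtt A,\mathtt B\}$, so that prefixes are nodes of a binary tree. The only correct output is $\mathtt A^L$. Put $\delta=e^{-L}$. The teacher chooses $\mathtt A$ with probability $1-\delta$ at the root and after every prefix that begins with $\mathtt A$. It is uniform after every prefix that begins with $\mathtt B$.

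**Student.** All next-token distributions of the student start out uniform. Throughout this section we assume

$$
0<\epsilon<\tfrac18,\qquad 0<\eta\le2,\qquad L\ge8\ln(1/\epsilon)+\sqrt{(128/\eta)\ln(1/\epsilon)}. \tag{1}
$$

Let $T$ be the first time at which $\pi_{\theta(t)}(\mathtt A^L)\ge1-\epsilon$. Asymptotic notation hides dependence on $\eta$ and $\epsilon$.

**Theorem 1** (Strauss et al., 2026; proof in Appendix A.3). *Assume (1).*

- ***Sequence-level OPD.*** *The first step gives $\pi_{\theta(1)}(\mathtt B)\ge1-\exp(-\Omega(L^2))>\pi_{\theta(0)}(\mathtt B)$, and $T\ge\exp(\Omega(L^2))$.*
- ***Token-level OPD.*** *Under each of FKL, RKL, and JS, the probability $\pi_{\theta(t)}(\mathtt A)$ never decreases, and $T=O(L\ln L)$.*

### 3.2 One Inequality Covers All Three Divergences

For a position $j\in\{1,\dots,L\}$, define the probability of reaching it without a mistake, and its excess error over the teacher:

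$$
w_j(t):=\pi_{\theta(t)}(\mathtt A^{j-1}),\qquad g_j(t):=\pi_{\theta(t)}(\mathtt B\mid\mathtt A^{j-1})-\delta .
$$

The derivatives of RKL and JS are, up to a constant factor, increments of the log-odds function. The derivative of FKL is an increment of its tangent line. Convexity therefore bounds all three together, which gives the only fact about the token-level dynamics that we need.

**Lemma 1** (proof in Appendix A.1). *Under token-level OPD with FKL, RKL, or JS, each $g_j$ is non-negative and non-increasing. With the convention $1/0=\infty$,*

$$
\frac1{g_j(t+1)}\ge\frac1{g_j(t)}+\frac\eta4\,w_j(t).
$$

The inequality holds at all times, however close the student is to the teacher. For this reason no thresholds or truncations are needed below.

### 3.3 Positions Are Learned on a Fixed Schedule

Let $K:=\lceil16\ln(4L)/\eta\rceil$. We disregard all progress at position $j$ before time $(j-1)K$. By that time the earlier positions are accurate enough to give $w_j\ge1/2$, and Lemma 1 yields a $1/t$ rate.

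**Proposition 1** (proof in Appendix A.2). *Under the same objectives, for every position $j$ and every $t>(j-1)K$,*

$$
g_j(t)\le\frac{8}{\eta\,\big(t-(j-1)K\big)} .
$$

A union bound over positions gives the token-level half of Theorem 1. The sequence-level half is a calculation at the root.

### 3.4 Comparison With the Original Proof

The original proof uses a general gradient formula and seven auxiliary lemmas. The table shows what takes the place of each part.

| Step | Strauss et al. (2026) | This paper |
|---|---|---|
| Monotonicity and progress at a node | Two case analyses over the divergences, and a further lemma for JS | One two-sided inequality, (4) |
| Interaction between positions | Truncated potential, first-error identity, split of positions by a threshold, count of threshold crossings | Induction on $j$ with a harmonic sum |
| Reaching accuracy $1-\epsilon$ | A second phase with another progress measure | Proposition 1 at a later time |
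| Sequence-level lower bound | Slow escape from a level set by the first iterate, which is estimated from both sides | The same plan with a fixed level, so that one side suffices |

## 4 Divergence Axis: Tracking One Logit Gap

We now allow any vocabulary, teacher, and tabular initialization. Fix a prefix, and let $q$ and $p(t)$ be the teacher and student next-token distributions there. Write $q_{\min}:=\min_vq_v$. Fix a token $\star$ and $\epsilon\in(0,q_\star)$, and let $\tau$ be the first time at which $p_\star(t)\ge q_\star-\epsilon$. In the next theorem, asymptotic notation hides dependence on $n,\eta,\gamma,\epsilon$, and $q_{\min}$.

**Theorem 2** (Strauss et al., 2026; proof in Appendix A.4). *Run token-level OPD with $0<\eta\le1$. Assume that the prefix always has student probability at least $\gamma>0$, and that $p_\star(0)$ is small enough.*

- ***RKL and JS.*** $\tau=\Omega\big(p_\star(0)^{-1/(1+\ln(n-1))}/\ln(1/p_\star(0))\big)$.
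- ***FKL and the average of FKL and RKL.*** $\tau=O(\ln(1/p_\star(0)))$.

For the lower bound we follow Strauss et al. in finding a set of tokens whose mean logit is far above every other logit. They go on to track the total increase of the other logits. This requires an induction showing that none of those logits decreases, and an entropy estimate to sum their gradients. We track the gap itself, for which an upper bound on each increment is enough, and both steps disappear. For the upper bound on $\tau$ we give a condensed form of their argument.

## 5 Related Work

**Analyses of OPD.** Both theorems are due to Strauss et al. (2026), and we know of no earlier proofs other than theirs. Lemma 1 has two precursors in their work: they use convexity of the log-odds function for JS, and linear growth of the odds in their final phase. Our contribution to Theorem 1 is a recursion valid throughout training for all three divergences, together with the staggered induction that makes their potential argument unnecessary. The KL gradient formulas in Appendix A.4 are standard (see, e.g., Piskorz et al., 2026). Wei et al. (2026) bound learning times for log-linear students at one fixed prefix, where the interaction between positions does not arise.

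**Learning positions in order.** Our induction resembles the forward training algorithm of Ross and Bagnell (2010), which fits one time step after another. Here all positions are trained simultaneously, and the schedule exists only in the analysis. Strauss et al. (2026) argue informally, and observe in experiments, that token-level OPD learns early positions first. Proposition 1 gives error bounds consistent with that order.

**Optimization dynamics.** Passing to the reciprocal of an error is the classical way to derive a $1/t$ rate (Nesterov, 2004). Mei et al. (2020a) prove such a rate for softmax policy gradient, with constants that depend on an initial distribution covering every state. In our setting the induction supplies the lower bound on visitation probabilities. Slow escape under the softmax parameterization was studied by Mei et al. (2020b) and Li et al. (2021).

## 6 Conclusion

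The efficiency of token-level OPD on the binary tree follows from two facts. A frequently visited position converges at rate $1/t$, and the error bounds of evenly staggered positions form a harmonic series. These facts and a calculation at the root give the full separation of Strauss et al. (2026).

### 6.1 Limitations and Future Work

**Extent of the simplification.** The new argument is the token-level half of Theorem 1, which is the longest part of the original proof. The sequence-level half and Theorem 2 are shortened versions of the original arguments.

**Beyond tabular students.** Like the original theorems, ours concern exact gradients and separate logits at each prefix. The proof of Proposition 1 uses the dynamics only through Lemma 1, so that lemma is the natural starting point for an extension to sampled gradients or shared parameters.

## A Deferred Proofs

Appendices A.1–A.3 concern the binary tree. Assumption (1) gives $L>16$, $\eta L^2>128$, and $e^{-L/2}\le\epsilon^4$. Since $e^{L/2}\ge6L$ for $L\ge16$,

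$$
L\delta\le e^{-L/2}\le\min\Big\{\frac\epsilon2,\frac1{6L}\Big\}. \tag{2}
$$

At a given node, write $a$ and $b=1-a$ for the student probabilities of $\mathtt A$ and $\mathtt B$. Let $\ell(u):=\ln\frac u{1-u}$, $\rho:=\ell(a)$, and $\rho^*:=\ell(1-\delta)<L$. A superscript $+$ denotes the value one step later. The objective depends on the node's two logits only through their difference $\rho$, and $da/d\rho=ab$. The two logits thus move by opposite amounts, and

$$
\rho^+-\rho=-2\eta\,ab\,\frac{\partial\mathcal L}{\partial a}. \tag{3}
$$

### A.1 Proof of Lemma 1

Consider the node $\mathtt A^{j-1}$ and drop $j$ and $t$ from the notation. Suppose that $\frac12\le a\le1-\delta$, as holds initially. The teacher's probability of $\mathtt A$ is $a+g$. Differentiating the divergence gives $-\partial\mathcal L_{\rm tok}/\partial a=wF$, where $F$ equals

$$
\frac g{ab}\quad\text{(FKL)},\qquad \ell(a+g)-\ell(a)\quad\text{(RKL)},\qquad \frac{\ell(a+g/2)-\ell(a)}2\quad\text{(JS)}.
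$$

On $[\frac12,1)$ the function $\ell$ is increasing and convex, and its slope at $a$ is $1/(ab)$. Hence $\ell(a+s)-\ell(a)\ge s/(ab)$ for $0\le s\le g$. Taking $s=g$ and $s=g/2$ shows that in all three cases

$$
\frac g{4ab}\le F\le\ell(a+g)-\ell(a)=\rho^*-\rho. \tag{4}
$$

Since $2\eta\,abw\le1$, equations (3) and (4) give

$$
\frac{\eta wg}2\le\rho^+-\rho\le\rho^*-\rho .
$$

Thus $a\le a^+\le1-\delta$. By induction our supposition holds at all times, and $0\le g^+\le g$. Using $a\ge\frac12$, $b^+\ge g^+$, and $e^x-1\ge x$, we also get

$$
g-g^+=a^+b-ab^+=ab^+\big(e^{\rho^+-\rho}-1\big)\ge\frac{\eta w}4\,gg^+ .
$$

If $g^+>0$, divide by $gg^+$. If $g^+=0$, the claim holds by convention. ∎

### A.2 Proof of Proposition 1

Assume the bound at all positions $i<j$, which is vacuous for $j=1$. Let $t\ge(j-1)K$. Then $t-(i-1)K\ge(j-i)K$ for each $i<j$, so a union bound and (2) give

$$
1-w_j(t)\le\sum_{i<j}\big(\delta+g_i(t)\big)
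\le L\delta+\frac8{\eta K}\sum_{i<j}\frac1{j-i}
\le\frac1{6L}+\frac{1+\ln L}{2\ln(4L)}\le\frac12 .
$$

The last step uses $L\ge\ln(4L)$ and $\frac43<\ln4$. By Lemma 1, $1/g_j$ therefore gains at least $\eta/8$ in every step from time $(j-1)K$ on. This is the bound at position $j$. ∎

### A.3 Restatement and Proof of Theorem 1

**Theorem 1** (with explicit constants). *Assume (1).*

- ***Sequence-level OPD.*** *We have $\pi_{\theta(1)}(\mathtt B)\ge1-e^{-\eta L^2/8}>\frac12=\pi_{\theta(0)}(\mathtt B)$ and $T\ge e^{\eta L^2/16}$.*
- ***Token-level OPD.*** *Under each of FKL, RKL, and JS, the probability $\pi_{\theta(t)}(\mathtt A)$ never decreases, and*

$$
T\le L+\Big\lceil\frac{16L\ln(4L)}\eta\Big\rceil+\Big\lceil\frac{16L}{\eta\epsilon}\Big\rceil .
$$

*Proof.* **Sequence-level OPD.** Consider the root. Let $R_v\ge0$ be the reverse KL divergence between the student and teacher continuations after a first token $v$. It depends only on the logits in the subtree of $v$. By the chain rule,

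$$
\mathcal L_{\rm seq}=a\ln\frac a{1-\delta}+b\ln\frac b\delta+aR_{\mathtt A}+bR_{\mathtt B}.
$$

Initially $R_{\mathtt B}$ has its minimum value $0$, so the logits in that subtree have zero gradient and never move. Equation (3) becomes

$$
\rho^+-\rho=2\eta\,ab\,(\rho^*-\rho-R_{\mathtt A}). \tag{5}
$$

Put $M:=\eta L^2/8>16$. At time $0$ we have $a=b=\frac12$ and

$$
R_{\mathtt A}=\frac{L-1}2\ln\frac1{4\delta(1-\delta)}\ge\frac{(L-1)(L-2)}2\ge L+\frac{L^2}4 .
$$

So (5) gives $\rho(1)\le-M$. Since $a\le e^\rho$, the first claim follows.

Whenever $\rho\le1-M$, equation (5) gives

$$
\rho^+-\rho\le2\eta e^{\rho}(L-\rho)\le2\eta e^{1-M}(L+M)\le5Me^{1-M}\le e^{-M/2}.
$$

The second inequality holds because $e^\rho(L-\rho)$ is increasing for $\rho\le0$. The third uses $2\eta L=16M/L\le M$ and $\eta\le2$, and the fourth uses $M>16$. By induction, $\rho(t)\le1-M<0$ for $1\le t\le1+e^{M/2}$. At these times, and at time $0$, the success probability is at most $a\le\frac12$. Hence $T\ge e^{M/2}$.

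**Token-level OPD.** Monotonicity is Lemma 1 with $j=1$. At time $t=LK+\lceil16L/(\eta\epsilon)\rceil$, Proposition 1 gives $g_j(t)\le\epsilon/(2L)$ for every $j$. By a union bound and (2),

$$
1-\pi_{\theta(t)}(\mathtt A^L)\le L\delta+\sum_{j=1}^Lg_j(t)\le\epsilon .
$$

Since $LK\le L+16L\ln(4L)/\eta$, the bound on $T$ follows. ∎

### A.4 Restatement and Proof of Theorem 2

**Theorem 2** (with explicit constants). *In the setting of Section 4, run token-level OPD with $0<\eta\le1$, and put $r:=(n\,p_\star(0))^{1/(1+\ln(n-1))}$.*

- ***RKL and JS.*** *If $2r<\min\{e^{-1},q_\star-\epsilon\}$, then*

$$
\tau>\frac{\ln2}{2\eta n\,r\ln\frac1{2rq_{\min}}}.
$$

- ***FKL and the average of FKL and RKL.*** *If the prefix always has student probability at least $\gamma>0$, then*

$$
\tau\le\frac2{\eta\gamma\epsilon}\ln\frac{q_\star}{p_\star(0)\,q_{\min}}.
$$

Strauss et al. (2026) assume the stronger condition $2nr\le\min\{e^{-1},q_{\min},q_\star-\epsilon\}$. Their bounds are the ceiling of half our lower bound and the ceiling of our upper bound, so this statement implies theirs.

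*Proof.* Let $z$ be the logit vector at the prefix, and let $w\le1$ be the prefix probability. Put $m:=(p+q)/2$. Since $\partial p_u/\partial z_v=p_u(\mathbf 1[u=v]-p_v)$, a step adds $\eta wU_v$ to $z_v$, where

$$
U_v=\begin{cases}
q_v-p_v&\text{(FKL)},\\[2pt]
p_v\big(\ln\frac{q_v}{p_v}+{\rm KL}(p\|q)\big)&\text{(RKL)},\\[2pt]
\frac12p_v\big(\ln\frac{m_v}{p_v}+{\rm KL}(p\|m)\big)&\text{(JS)}.
\end{cases}
$$

In each case $\sum_vU_v=0$.

**RKL and JS.** Put $\Delta:=\ln(1/r)>0$, and write $\bar z_S$ for the mean logit over a set $S$. Some token has probability at least $1/n$, so at time $0$

$$
\max_vz_v-z_\star\ge\ln\frac1{np_\star(0)}=\Delta+\Delta\ln(n-1). \tag{6}
$$

Choose a largest non-empty $S\subseteq\mathcal V\setminus\{\star\}$ that satisfies $\bar z_S\ge\max_vz_v-\Delta\ln|S|$ at time $0$. One exists, since a single token of maximal logit qualifies.

Every $v\notin S$ then starts with $z_v\le\bar z_S-\Delta$. For $v=\star$ this follows from (6). Any other token violating it could be added to $S$, because it would lower the mean by less than $\frac\Delta{|S|+1}\le\Delta\ln\frac{|S|+1}{|S|}$. Thus the gap

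$$
G(t):=\bar z_S(t)-\max_{v\notin S}z_v(t)
$$

satisfies $G(0)\ge\Delta$.

Suppose that $G(t)\ge\Delta-\ln2$. Every $v\notin S$ then has $p_v\le e^{-G(t)}\le2r$. We have ${\rm KL}(p\|q)\le\ln(1/q_{\min})$ and ${\rm KL}(p\|m)\le\ln2\le\ln(1/q_{\min})$. So under either divergence the increment of such a logit is at most

$$
\eta\,p_v\ln\frac1{p_vq_{\min}}\le2\eta r\ln\frac1{2rq_{\min}}=:d,
$$

where we used that the left side is increasing for $p_v\le e^{-1}$. The increments sum to zero, so $\bar z_S$ falls by at most $(n-1)d$, and $G$ falls by at most $nd$. By induction, $G(t)\ge\Delta-\ln2$ for all $t\le(\ln2)/(nd)$. At these times $p_\star\le2r<q_\star-\epsilon$, which proves the lower bound.

**FKL and the average of FKL and RKL.** Following Strauss et al. (2026), put $y_v:=z_v-\ln q_v$. The non-negative quantity $s_v:=\max_uy_u-y_v$ satisfies

$$
s_v=\ln\frac{q_v}{p_v}+\max_u\ln\frac{p_u}{q_u}\ge\ln\frac{q_v}{p_v}+{\rm KL}(p\|q).
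$$

Hence $U_v\le p_vs_v$ for RKL, and $U_v\le q_v\ln(q_v/p_v)\le q_vs_v$ for FKL. Under FKL or the average, a step therefore raises $y_v$ by at most $s_v$. It follows that $\max_uy_u$ never increases.

Before time $\tau$, we have $U_\star>\epsilon$ for FKL and $U_\star\ge0$ for RKL. Under FKL or the average, each such step thus lowers $s_\star$ by at least $\eta\gamma\epsilon/2$. Since $s_\star$ stays non-negative and starts at no more than $\ln\frac{q_\star}{p_\star(0)q_{\min}}$, the upper bound follows. ∎
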